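\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Equivariant Universality\\ for Weisfeiler--Leman Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $2$-Weisfeiler--Leman ($2$-WL) test underlies several expressive neural
networks for point clouds. Hordan, Amir and Dym showed that five PPGN layers of
width $12n+1$, followed by one pooling layer, approximate every continuous
equivariant function of the positions and velocities of $n$ particles in
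$\RR^3$. We give a short, self-contained proof with the same architecture, depth
and width. It has three steps. Firstly, the implicit function theorem shows that
a generic layer loses no $2$-WL information. Secondly, a counting function which
is odd under two reflections shows that the feature of a pair of particles
determines the configuration with that pair marked. Finally, an explicit formula
gives the pooling coefficients. The proof uses no subanalytic geometry, no
invariant theory, and no earlier completeness theorem.
\end{abstract}

\section{Introduction}

A model which predicts the motion of particles should commute with relabeling
the particles and with moving them rigidly. One way to build such a model is to
run a graph neural network on pairwise distances, and to use the resulting
scalars as coefficients of the input vectors. The model is \emph{universal} if
it can approximate every continuous function with these symmetries.

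The choice of graph network matters. Networks bounded by the $1$-WL test confuse
some non-isometric point clouds in $\RR^3$ \cite{PC}, whereas $2$-WL
distinguishes all of them \cite{DR}. Building on this, Hordan, Amir and Dym
\cite[Theorem 6.1]{HAD} proved equivariant universality, for positions and
velocities, of a model based on the PPGN architecture \cite{PPGN}. This is the
theorem we reprove. Its original proof rests on three substantial ingredients.

Firstly, the bound on the width comes from the finite witness theorem
\cite{Amir}, which is proved using o-minimality and $\sigma$-subanalytic sets.

Secondly, the geometric part invokes the reconstruction algorithm of \cite{DR},
with its empty cones and enhanced distance profiles. The algorithm is adapted
three times: to marked points, to velocities, and to both together.

Lastly, the pooling layer is analyzed by passing to equivariant polynomials,
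expanding them by invariant theory \cite{Villar}, and averaging the expansion
over permutations.

\subsection{Contributions}
We replace each ingredient by a direct argument, given in full in
Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{Contribution 1: Simulation by calculus.}
The width $12n+1$ follows from a Vandermonde determinant and the implicit
function theorem (Section~\ref{sec:sim}).

\medskip\noindent\textbf{Contribution 2: Comparison in place of reconstruction.}
We encode each particle by a single vector and subtract the counting functions
of two configurations. The difference is periodic in the angle about an axis and
vanishes on a whole period. This one argument handles marks and velocities
together (Section~\ref{sec:geo}).

\medskip\noindent\textbf{Contribution 3: Explicit pooling coefficients.}
The coefficients are obtained from the target function by inverting one
$3\times3$ matrix per particle, and Dini's theorem makes the error uniformly
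small (Section~\ref{sec:uni}).

\medskip
The other three theorems of \cite{HAD} follow as by-products
(Corollaries~\ref{cor:sim} and~\ref{cor:complete}).

\section{Related Work}

\paragraph{Equivariant Universality}
The theorem, and its division into simulation, geometry and pooling, are due to
\cite{HAD}. We know of no other proof of it. The fact that an equivariant vector
lies in the span of the inputs is Lemma~3 of \cite{Villar}. Factoring invariant
functions through a separating map is standard; see \cite{DG}. Our formula for
the coefficients is an instance of Tikhonov regularization. Recently,
\cite{DADM} proved completeness of a different architecture, using Leech's
classification of balanced sets and a computer check, and left equivariant
universality for future work.

\paragraph{Completeness of $2$-WL}
We take two ideas from Delle Rose et al.\ \cite{DR}: recovering norms from sums
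of squared distances, and choosing two mirrors which bound an empty wedge, as in
their planar case. Li et al.\ \cite{Li} use the barycenter and a marked point as
two anchors. Closest to our geometric step is the work of Garc\'ia et al.\
\cite{Garcia} on planar graphs. They adapt \cite{DR} to align marked pairs, by
successive reflections in the plane perpendicular to one marked vector. In their
treatment of cycle skeletons they also use reflection identities to make a
discrepancy rotation invariant. They work with stable colorings and one vector
per vertex, whereas here there are five iterations and two vectors per particle.

\paragraph{Simulating WL}
The principle that $2d+1$ generic analytic measurements suffice on a
$d$-dimensional family appears in Sontag \cite{Sontag}, and was developed for
invariant learning in \cite{DG,Amir}. Our Lemma~\ref{lem:witness} is a form of
it. We prove it by adding parameters to the elementary argument that analytic
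zero sets are null \cite{Mityagin}. The differentiation trick in
Lemma~\ref{lem:indep} comes from \cite{LLPS}.

\section{Problem Setup}

\subsection{Mathematical Notation}
A \emph{configuration} $Z=(X,V)\in\RR^{6\times n}$ consists of $n$
\emph{particles} $p_i=(x_i,v_i)$, which we regard as $3\times2$ matrices. It is
\emph{centered} if $\sum_i x_i=0$. A permutation $\tau$, a matrix $R\in O(3)$
and a vector $h\in\RR^3$ act by replacing $(x_i,v_i)$ with
$(Rx_{\tau(i)}+h,\,Rv_{\tau(i)})$. A map
$\Psi:\RR^{6\times n}\to\RR^{6\times n}$ is \emph{equivariant} if it commutes
with this action.

Double braces denote multisets, and primes denote quantities computed from a
second configuration $Z'$. For two functions $A,B$ of $(Z,i,j)$, we say that $A$
\emph{determines} $B$ if any two triples $(Z,i,j)$ and $(Z',i',j')$ which agree
in $A$ also agree in $B$.

\subsection{Geometric 2-WL Tests}
The graph of $Z$ is that of \cite{HAD}. After centering $Z$, let $w_{ij}$ be the
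$4\times4$ matrix of distances among $x_i,x_j,v_i,v_j$. The node features
$\|v_i\|$ are stored on the diagonal, so the initial color of $(i,j)\in[n]^2$ is
\[
c_0(i,j)=\bigl(w_{ij},\ \delta_{ij}\|v_i\|\bigr).
\]
An extra entry flagging edges or the diagonal would affect none of our
arguments. Given a coloring $c_t$, put
\[
N_t(i,j)=\lms\,\bigl(c_t(i,k),\,c_t(k,j),\,c_t(i,j)\bigr)\ :\ k\in[n]\,\rms .
\]
The $2$-WL test takes $c_{t+1}(i,j)$ to be an injective encoding of $N_t(i,j)$.
Its \emph{global label} after $T$ iterations is
$\lms c_T(i,j):i,j\in[n]\rms$.

\begin{definition}
Colorings $c_0,\dots,c_T$ are \emph{faithful} if $c_{t+1}(i,j)$ determines
$N_t(i,j)$ for all $t<T$.
\end{definition}

In particular, a faithful color determines all earlier colors of the same pair.

\subsection{The Architecture}
Fix an analytic non-polynomial activation $\rho:\RR\to\RR$. An \emph{analytic
PPGN} of width $\Delta$ and depth $T$ computes features in $\RR^\Delta$ by
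\begin{equation}\label{eq:ppgn}
c_{t+1}(i,j)=\phi_{3,t}\bigl(c_t(i,j)\bigr)\odot
\sum_{k=1}^n\phi_{1,t}\bigl(c_t(i,k)\bigr)\odot\phi_{2,t}\bigl(c_t(k,j)\bigr),
\qquad 0\le t<T.
\end{equation}
Here $\odot$ is the entrywise product and
$\phi_{s,t}(u)=\rho(A_{s,t}u+b_{s,t})$, with $\rho$ applied entrywise. We write
$\theta$ for the list of all $A_{s,t},b_{s,t}$. Like the $2$-WL colors, these
features are computed from $c_0$, so they are unchanged when $Z$ is translated
or multiplied by $R\in O(3)$.

The \emph{pooling layer} uses six scalar-valued multilayer perceptrons (MLPs):
\begin{equation}\label{eq:pool}
\begin{aligned}
x_i^{\rm out}&=x_i+\psi_1(c_T(i,i))\,v_i+\sum_k\psi_2(c_T(i,k))(x_k-x_i)
 +\sum_{k\ne i}\psi_3(c_T(i,k))\,v_k,\\
v_i^{\rm out}&=\psi_4(c_T(i,i))\,v_i+\sum_k\psi_5(c_T(i,k))(x_k-x_i)
 +\sum_{k\ne i}\psi_6(c_T(i,k))\,v_k .
\end{aligned}
\end{equation}

\subsection{Prerequisites and Limitations}
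Besides linear algebra, basic topology and the implicit function theorem, the
proof of universality uses three classical facts.
\begin{enumerate}
\item A smooth image in $\RR^N$ of a manifold of dimension less than $N$ is a
Lebesgue null set.
\item (Dini) Continuous functions on a compact set which decrease pointwise to
zero converge uniformly.
\item For any continuous non-polynomial activation and any compact
$Q\subset\RR^N$, MLPs with one hidden layer are dense in $C(Q)$ \cite{LLPS}.
\end{enumerate}
As in \cite{HAD}, the graph is complete, and no bound is claimed on the size of
the pooling MLPs.

\section{Simulation of 2-WL by Counting Dimensions}\label{sec:sim}

The first step is to choose $\theta$. This choice will serve for all target
functions and all accuracies.

\begin{theorem}[Simulation]\label{thm:sim}
Let $\Delta=12n+1$. For every $T$ there is a $\theta$ for which the PPGN
features $c_0,\dots,c_T$ are faithful on all of $\RR^{6\times n}$.
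\end{theorem}

\noindent\emph{Proof idea.}
One coordinate of \eqref{eq:ppgn}, viewed as a function of its parameters,
determines $N_t(i,j)$. A collision in all coordinates therefore imposes $12n+1$
independent conditions, while a pair of configurations has only $12n$ degrees of
freedom. See Appendix~\ref{app:sim}.

\medskip
The argument also applies to general weighted graphs. The next statement is not
needed for universality.

\begin{corollary}\label{cor:sim}
Let $\mathcal X\subseteq\RR^{n\times n\times D}$ be a family of initial
colorings which is a countable union of smooth submanifolds of dimension at most
$d$, and let $\Delta=2d+1$. For almost every $(\theta,A,b)$, two members of
$\mathcal X$ are separated by $T$ iterations of $2$-WL exactly when their
readouts $\sum_{i,j}\rho(Ac_T(i,j)+b)\in\RR^\Delta$ differ.
\end{corollary}

A pair of graphs is such a family with $d=0$. A $\sigma$-subanalytic set of
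dimension $d$ is one too, since subanalytic sets are stratified by submanifolds.
This recovers Theorems 4.1 and 4.2 of \cite{HAD}.

\section{2-WL for Marked Position-Velocity Pairs}\label{sec:geo}

The second step identifies what the color of a single pair knows.

\begin{theorem}[Marked completeness]\label{thm:geo}
Let $c_0,\dots,c_5$ be the $2$-WL colors or faithful PPGN features, and let
$Z,Z'$ be centered. If $c_5(i,j)=c_5'(i',j')$, then some $R\in O(3)$ satisfies
\begin{equation}\label{eq:marked}
Rp_i=p'_{i'},\qquad Rp_j=p'_{j'},\qquad
\lms Rp_1,\dots,Rp_n\rms=\lms p_1',\dots,p_n'\rms .
\end{equation}
\end{theorem}

\noindent\emph{Proof idea.}
In the main case the columns of $p_i,p_j$ span a plane. Once this plane is
aligned, only two candidates for $R$ remain. Only finitely many particles are
then in play, so one generic combination of position and velocity identifies
each of them. The two resulting point clouds agree up to reflecting individual
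points in the plane, and likewise for a second plane. We choose the second plane
so that a wedge between the two is empty, and this forces the clouds to be
equal. See Appendix~\ref{app:geo}.

\begin{corollary}[Theorem 5.1 of \cite{HAD}]\label{cor:complete}
Two configurations have the same global label after three iterations of $2$-WL
exactly when they lie in the same orbit.
\end{corollary}

\section{Equivariant Universality without Polynomials}\label{sec:uni}

We can now state the main theorem.

\begin{theorem}[Theorem 6.1 of \cite{HAD}]\label{thm:main}
Let $T=5$ and $\Delta=12n+1$. There is a $\theta$ with the following property.
For every continuous equivariant $\Psi:\RR^{6\times n}\to\RR^{6\times n}$, every
compact $K\subset\RR^{6\times n}$ and every $\epsilon>0$, there are MLPs
$\psi_1,\dots,\psi_6$ such that, for all $Z\in K$, each output vector in
\eqref{eq:pool} is within $\epsilon$ of the corresponding vector of $\Psi(Z)$.
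\end{theorem}

\noindent\emph{Proof idea.}
Let $y$ range over the vectors $x_k-x_i$ and $v_k$, and let $M=\sum_y yy^\top$.
By symmetry, the vector $F$ to be represented lies in their span. Hence, for
small $\eta>0$,
\[
F\approx M(M+\eta I)^{-1}F=\sum_y\bigl\langle (M+\eta I)^{-1}F,\,y\bigr\rangle\,y .
\]
These coefficients are continuous invariants of the marked configuration, so by
Theorem~\ref{thm:geo} they are continuous functions of $c_5(i,k)$. See
Appendix~\ref{app:uni}.

\section{Conclusion and Future Work}
Equivariant universality of PPGN follows from a dimension count, two
reflections, and a regularized inverse. The proof also accounts for the depth:
one iteration recovers inner products, two more supply the two mirrors, and the
last two are spent only when the marked particles fail to span a plane. We have
not determined whether a smaller depth suffices.

\appendix
\section{Proofs}\label{app:proofs}

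\subsection{Simulation}\label{app:sim}

\begin{lemma}\label{lem:indep}
The functions $(a,b)\mapsto\rho(a\cdot u+b)$, indexed by $u\in\RR^N$, are
linearly independent.
\end{lemma}

\begin{proof}
Suppose $\sum_r\lambda_r\,\rho(a\cdot u_r+b)\equiv0$ for finitely many distinct
$u_r$. Fix $a$ so that the numbers $a\cdot u_r$ are distinct. Every derivative
of $\rho$ is a nonzero analytic function and so has countably many zeros. We may
thus fix $b$ with $\rho^{(m)}(b)\ne0$ for all $m\ge0$. Differentiating
$\sum_r\lambda_r\,\rho(s\,a\cdot u_r+b)=0$ repeatedly at $s=0$ gives
$\sum_r\lambda_r(a\cdot u_r)^m=0$ for all $m\ge0$. By Vandermonde's determinant,
all $\lambda_r$ vanish.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $\mathcal M$ be a smooth manifold of dimension less than $\Delta$. Let
$f:\mathcal M\times\RR^q\to\RR$ be smooth, and analytic in its second argument.
For almost every $(\omega_1,\dots,\omega_\Delta)\in\RR^{q\Delta}$, every
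$\xi\in\mathcal M$ with $f(\xi,\omega_1)=\dots=f(\xi,\omega_\Delta)=0$ satisfies
$f(\xi,\cdot)\equiv0$.
\end{lemma}

\begin{proof}
Suppose $f(\xi,\cdot)\not\equiv0$ vanishes at every $\omega_s$. By analyticity it
vanishes there to finite order, so there are multi-indices $\kappa_s$ with
\[
\partial_\omega^{\kappa_s}f(\xi,\omega_s)=0,\qquad
\nabla_\omega\partial_\omega^{\kappa_s}f(\xi,\omega_s)\ne0\qquad
(s=1,\dots,\Delta).
\]
Fix $\kappa_1,\dots,\kappa_\Delta$ and consider all
$(\xi,\omega_1,\dots,\omega_\Delta)$ satisfying these conditions. The Jacobian
of the $\Delta$ equations with respect to $(\omega_1,\dots,\omega_\Delta)$ has
nonzero rows with disjoint supports, and hence rank $\Delta$. The solutions
therefore form a manifold of dimension
$\dim\mathcal M+q\Delta-\Delta<q\Delta$, whose projection to $\RR^{q\Delta}$ is
null. There are only countably many choices of multi-indices.
\end{proof}

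\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Each entry of $c_0$ is the norm of a linear function of $Z$. Partition
$\RR^{6\times n}$ according to which of these linear functions vanish. There are
finitely many pieces, each an open subset of a linear subspace. On each piece
$c_0$ is smooth, and hence so is every $c_t$.

We choose the layers in order, so suppose $c_t$ is fixed. The coordinates of
$c_{t+1}(i,j)$ are the values, at $\Delta$ freely chosen parameter vectors
$\omega=(a_1,b_1,a_2,b_2,a_3,b_3)$, of
\[
g_{ij}(Z,\omega)=\sum_{(u_1,u_2,u_3)\in N_t(i,j)}
\rho(a_1\cdot u_1+b_1)\,\rho(a_2\cdot u_2+b_2)\,\rho(a_3\cdot u_3+b_3).
\]
Tensor products of linearly independent families are linearly independent. So by
Lemma~\ref{lem:indep}, the function $g_{ij}(Z,\cdot)$ determines the
multiplicity of every triple in $N_t(i,j)$. Apply Lemma~\ref{lem:witness} to
\[
f\bigl((Z,Z'),\omega\bigr)=g_{ij}(Z,\omega)-g_{i'j'}(Z',\omega),
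\]
for each choice of $i,j,i',j'$ and each product $\mathcal M$ of two pieces. This
is allowed because $\dim\mathcal M\le12n<\Delta$. For parameters outside a
finite union of null sets, $c_{t+1}(i,j)=c'_{t+1}(i',j')$ implies
$g_{ij}(Z,\cdot)\equiv g_{i'j'}(Z',\cdot)$, and thus $N_t(i,j)=N_t'(i',j')$.
\end{proof}

\subsection{Marked Completeness}\label{app:geo}

Write $\Gram(p_i,p_j)$ for the matrix of inner products of $x_i,v_i,x_j,v_j$.

\begin{lemma}\label{lem:gram}
For faithful colorings of centered configurations, $c_1(i,j)$ determines
$\Gram(p_i,p_j)$.
\end{lemma}

\begin{proof}
By summing over $N_0(i,j)$ we obtain $\sum_k\delta_{ik}\|v_i\|=\|v_i\|$ and, for
each $y$ among $x_i,v_i,x_j,v_j$,
\[
\sum_k\|y-x_k\|^2=n\|y\|^2+\sum_k\|x_k\|^2 .
\]
The choice $y=v_i$ gives $\sum_k\|x_k\|^2$, and the other choices then give the
other three norms. The norms and the distances $w_{ij}$ give the inner products.
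\end{proof}

We also use the following consequence of Pythagoras' theorem. Suppose two
vectors in $\RR^3$ have the same norm and the same projection onto a subspace.
If one of them lies in the subspace, they are equal. If the subspace is a plane,
they are equal or are mirror images in it.

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Let $H=\spn(x_i,v_i,x_j,v_j)$. We show, by downward induction on $\dim H$, that
\eqref{eq:marked} already follows from $c_t(i,j)=c'_t(i',j')$ with
$t=5-\dim H$.

By Lemma~\ref{lem:gram}, we may apply an orthogonal map to $Z'$ and assume that
$p'_{i'}=p_i$ and $p'_{j'}=p_j$. Faithfulness gives a permutation $\pi$ with
\begin{equation}\label{eq:match}
c_{t-1}(i,l)=c'_{t-1}(i',\pi l),\qquad c_{t-1}(l,j)=c'_{t-1}(\pi l,j')
\qquad(l\in[n]).
\end{equation}
Since $t\ge2$, Lemma~\ref{lem:gram} applies to these pairs too. Thus, for every
$l$ and every $\lambda\in\RR^2$,
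\begin{equation}\label{eq:proj}
p_l\lambda\ \text{ and }\ p'_{\pi l}\lambda\
\text{ have the same norm and the same projection onto }H.
\end{equation}

\medskip\noindent\textbf{Case 1: $H$ contains every $x_l$ and $v_l$.}
Then \eqref{eq:proj} gives $p'_{\pi l}=p_l$ for all $l$, and we are done. This
needs only $t\ge2$, and it covers $\dim H=3$. In the remaining cases we assume
that some particle has a column outside $H$.

\medskip\noindent\textbf{Case 2: $\dim H=2$, so $t=3$.}
Let $S$ be the reflection in $H$. Choose $\lambda\in\RR^2$ so that
$p\mapsto p\lambda$ is injective on the finite set
\[
P=\{p_l,\ Sp_l,\ p'_l,\ Sp'_l\ :\ l\in[n]\}.
\]
Any $\lambda$ outside finitely many lines will do. Put $z_l=p_l\lambda$ and
$z'_l=p'_l\lambda$. By \eqref{eq:proj},
\begin{equation}\label{eq:mirror1}
z'_{\pi l}\in\{z_l,\,Sz_l\}\qquad(l\in[n]).
\end{equation}
Some $p_l$ differs from $Sp_l$, so by injectivity some $z_l$ lies outside $H$.

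Let $e$ be a nonzero column of $p_i$ or $p_j$. We assume it belongs to $p_i$;
otherwise, use the pair $(k,j)$ in place of $(i,k)$ below. Let
$\varphi\in(-\pi,\pi]$ be the angle about the axis $\RR e$, measured from one of
the two halves of $H$. Among the points $z_l\notin H$, let $z_k$ minimize
$|\varphi|$, and orient the angle so that $\gamma=\varphi(z_k)>0$. Since $S$
preserves $|\varphi|$, \eqref{eq:mirror1} shows that
\begin{equation}\label{eq:empty}
\text{no $z_l$ and no $z'_l$ satisfies }0<|\varphi|<\gamma .
\end{equation}

Replacing $Z'$ by $SZ'$ changes neither the colors, the marked particles, nor
$P$, and it preserves \eqref{eq:mirror1} and \eqref{eq:empty}. We may therefore
assume that $z'_{\pi k}=z_k$. By \eqref{eq:match},
$c_2(i,k)=c'_2(i',\pi k)$. Faithfulness and Lemma~\ref{lem:gram} give a second
permutation $\sigma$ such that, for all $l$,
\[
\Gram(p_i,p_l)=\Gram(p'_{i'},p'_{\sigma l}),\qquad
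\Gram(p_l,p_k)=\Gram(p'_{\sigma l},p'_{\pi k}).
\]
Hence $z_l$ and $z'_{\sigma l}$ have the same norm and the same inner products
with $e$ and with $z_k$. Writing $\tilde S$ for the reflection in the plane
$\spn(e,z_k)$, we obtain
\begin{equation}\label{eq:mirror2}
z'_{\sigma l}\in\{z_l,\,\tilde Sz_l\}\qquad(l\in[n]).
\end{equation}

Now define, for $y\in\RR^3$,
\[
\nu(y)=\#\{l:z_l=y\}-\#\{l:z'_l=y\}.
\]
By \eqref{eq:mirror1}, each set $\{y,Sy\}$ contains equally many points of the
two clouds, so $\nu\circ S=-\nu$. Likewise \eqref{eq:mirror2} gives
$\nu\circ\tilde S=-\nu$. In particular $\nu$ vanishes on both mirrors, which
contain the axis and the half-planes $\varphi=0$ and $\varphi=\gamma$. By
\eqref{eq:empty}, it vanishes on the whole wedge $-\gamma<\varphi\le\gamma$. But
$\nu$ is invariant under $\tilde SS$, the rotation by $2\gamma$ about the axis.
So $\nu\equiv0$. Injectivity on $P$ now gives
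$\lms p_l\rms_l=\lms p'_l\rms_l$.

\medskip\noindent\textbf{Case 3: $\dim H\le1$.}
The columns of one marked particle already span $H$. We assume it is $p_i$; the
other case is symmetric. Choose $p_k$ with a column outside $H$. The columns of
$p_i,p_k$ span a larger space than $H$, so by \eqref{eq:match} the induction
hypothesis applies to the pair $(i,k)$. It gives $R\in O(3)$ with
$Rp_i=p'_{i'}=p_i$ and $\lms Rp_l\rms_l=\lms p'_l\rms_l$. This $R$ fixes $H$
pointwise, so also $Rp_j=p_j=p'_{j'}$.
\end{proof}

\subsection{Universality}\label{app:uni}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta$ from Theorem~\ref{thm:sim}. Let $F_i(Z)$ denote either the $i$-th
position of $\Psi(Z)$ minus $x_i$, or the $i$-th velocity of $\Psi(Z)$. In both
cases $(F_1,\dots,F_n)$ is continuous, invariant under translations, and
equivariant under $O(3)$ and permutations. For $\eta>0$ define the continuous
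functions
\[
M_i=\sum_k\Bigl((x_k-x_i)(x_k-x_i)^\top+v_kv_k^\top\Bigr),\qquad
u_i=(M_i+\eta I)^{-1}F_i .
\]
Then
\begin{equation}\label{eq:expand}
M_iu_i=\sum_k\bigl(\alpha_{ik}(x_k-x_i)+\beta_{ik}v_k\bigr),\qquad
\alpha_{ik}=\langle u_i,x_k-x_i\rangle,\quad
\beta_{ik}=\langle u_i,v_k\rangle .
\end{equation}

\medskip\noindent\textbf{The sum approximates $F_i$.}
The matrix $M_i$ is positive semidefinite, and its range is the span $L$ of all
the vectors $x_k-x_i$ and $v_k$. Let $R\in O(3)$ equal $I$ on $L$ and $-I$ on
$L^\perp$. The rigid motion $y\mapsto x_i+R(y-x_i)$ fixes $Z$, so $RF_i=F_i$,
that is, $F_i\in L$. Let $f_r$ be the coordinates of $F_i$ in an orthonormal
eigenbasis of $M_i$, with eigenvalues $\mu_r$. Then $f_r=0$ whenever $\mu_r=0$,
and so
\[
\|F_i-M_iu_i\|^2=\sum_{r:\,\mu_r>0}\Bigl(\frac{\eta}{\mu_r+\eta}\Bigr)^2f_r^2 .
\]
The left side is continuous in $Z$, and the right side decreases to $0$ as
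$\eta\downarrow0$. By Dini's theorem we can fix $\eta$ so that
$\|F_i-M_iu_i\|<\epsilon/2$ on $K$ for every $i$.

\medskip\noindent\textbf{The feature $c_5(i,k)$ determines the coefficients.}
Suppose $c_5(i,k)=c'_5(i',k')$. Features and coefficients are translation
invariant, so we may center $Z$ and $Z'$. Theorem~\ref{thm:geo} gives
$R\in O(3)$ with $Rp_k=p'_{k'}$, such that $Z'$ is obtained from $RZ$ by a
relabeling which sends $i$ to $i'$. Hence $F'_{i'}=RF_i$ and
$M'_{i'}=RM_iR^\top$, so $u'_{i'}=Ru_i$. It follows that
$\alpha'_{i'k'}=\alpha_{ik}$ and $\beta'_{i'k'}=\beta_{ik}$.

\medskip\noindent\textbf{Passing to MLPs.}
The continuous map $c_5$ sends the compact space $K\times[n]^2$ onto a compact
set $Q\subset\RR^\Delta$, and is therefore a quotient map. The coefficients are
continuous and constant on its fibers, so
$\alpha_{ik}=\hat\alpha(c_5(i,k))$ and $\beta_{ik}=\hat\beta(c_5(i,k))$ for some
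$\hat\alpha,\hat\beta\in C(Q)$. Let $B>0$ bound all $\|x_k-x_i\|$ and $\|v_k\|$
on $K$. Replace $\hat\alpha$ and $\hat\beta$ by MLPs which are within
$\epsilon/(4nB)$ of them on $Q$. This changes the sum \eqref{eq:expand} by at
most $\epsilon/2$, so the new sum is within $\epsilon$ of $F_i$ on $K$. For
positions, take these two MLPs as $\psi_2$ and $\psi_1=\psi_3$ in
\eqref{eq:pool}. For velocities, take them as $\psi_5$ and $\psi_4=\psi_6$.
\end{proof}

\section{Proofs of the By-products}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
Say that a layer, or the readout, \emph{fails} if it assigns the same value to
two different multisets arising from $\mathcal X$. The proof of
Theorem~\ref{thm:sim} applies with the given submanifolds as pieces, since
$2d<\Delta$. It also applies to the readout, with one factor in place of three.
So whatever the earlier parameters are, a layer fails only for a null set of its
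own parameters.

The set of all parameter vectors for which a given layer fails is measurable.
Indeed, equality of two features is a closed condition on the parameters and the
two graphs, and inequality of two multisets is an open one. As $\mathcal X$ is
$\sigma$-compact, the failure set is a projection of a $\sigma$-compact set. By
Fubini's theorem it is null. When nothing fails, induction on $t$ shows that the
PPGN features and the $2$-WL colors determine each other. The same then holds
for the readout and the global label.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
The global label is constant on orbits. Conversely, let $Z,Z'$ be centered and
have the same global label. Choose $(i,j)$ to maximize the dimension of
$H=\spn(x_i,v_i,x_j,v_j)$, and choose $(i',j')$ with $c_3(i,j)=c'_3(i',j')$.
Case~3 in the proof of Theorem~\ref{thm:geo} would produce a pair with a larger
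span. Hence Case~1 or Case~2 applies, and three iterations suffice for both.
\end{proof}

\end{document}
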